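\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Sample Complexity of Linearly Combined Model Ensembles\\
without Uniform Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unknown environment can be approximated by a state-dependent mixture of
$K$ given simulators, with weights that are linear in $d$ features.
\citet{modi2020} showed that an optimistic elimination algorithm learns a
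near-optimal policy in this setting from $\Ot(d^3K^2H^2/\epsilon^2)$ episodes
of length $H$, even if no mixture is exactly right. We give a short proof of
their theorem, for the same algorithm, the same sample sizes and the same
constant in the approximation term. The proof counts iterations using the
empirical constraints themselves and never shows that they approximate
population constraints. It needs three scalar deviation bounds per iteration
and a determinant calculation of a few lines. It uses no uniform convergence,
no confidence ellipsoid and no minimum volume ellipsoid. The same argument
shows that $\Ot(d^2K^2H/\epsilon^2)$ episodes suffice if the algorithm is run
with smaller batches.
\end{abstract}

\section{INTRODUCTION}

In reinforcement learning (RL), real experience is often expensive while
imperfect simulators are easy to obtain. Different simulators may be reliable
in different parts of the state space, so it is natural to spend the real
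experience on learning how to mix them. \citet{modi2020} proved that this can
be done at a cost that is independent of the numbers of states and actions.
Their model is an early instance of what is now called a linear mixture MDP.

Their algorithm is simple. It tries the most optimistic mixture that has not
been ruled out. If the resulting policy earns about what the mixture
predicted, it stops. Otherwise it collects a batch of episodes, turns the
batch into one linear constraint, and discards the mixtures that violate it.
The analysis is much longer. It attaches a population constraint to each
batch, proves that the two constraints agree on all mixtures at once, and then
tracks minimum volume ellipsoids around the surviving mixtures. Later analyses
of elimination algorithms simplify the geometry but keep the uniform estimate.
\emph{Is that estimate needed at all?}

In this paper we show that it is not. A constraint has to be accurate at only
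two points: it must keep the best mixture, and it must reject the current
mixture by a wide margin. Both points are fixed before the batch is drawn.
Every later mixture satisfies the empirical constraint by construction, and
this is all we need to know about it, because the empirical constraint is
itself linear. What remains is a deterministic statement about two sequences
of vectors, which follows from the growth of the determinant of a moving
average.

\paragraph{Outline.}
Section~\ref{sec:setting} defines the model and Section~\ref{sec:related}
reviews earlier proofs and the ideas we borrow. Section~\ref{sec:main} states
the algorithm and the results, and Section~\ref{sec:conc} concludes. The
complete proof is in Appendix~\ref{app:proofs}.

\section{SETTING AND NOTATION}
\label{sec:setting}

We use the setting of \citet{modi2020}. All Markov decision processes (MDPs)
below have the same state space $\mathcal S$, action space $\mathcal A$,
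horizon $H$ and initial distribution $P_1$. An MDP is thus determined by its
transition kernel $P$ and its reward kernel $R$, with rewards in $[0,1]$. The
learner interacts with an unknown MDP $M^*=(P^*,R^*)$. It knows $K$ base
models $M_k=(P^k,R^k)$ and a feature map $\phi$ whose values $\phi(s,a)$ are
probability vectors in $\R^d$.

\begin{definition}[Mixtures of the base models]
Let $\Wcal_0$ be the set of $K\times d$ matrices whose columns are probability
vectors. For $W\in\Wcal_0$, the MDP $M(W)$ has kernels
\[
P^W(\cdot|s,a)=\sum_{k=1}^K[W\phi(s,a)]_k\,P^k(\cdot|s,a),\qquad
R^W(\cdot|s,a)=\sum_{k=1}^K[W\phi(s,a)]_k\,R^k(\cdot|s,a).
\]
\end{definition}

The environment need not be one of these mixtures. Its approximation error is
\[
\theta=\min_{W\in\Wcal_0}\ \sup_{s,a}\
\Big(\big\|P^*(\cdot|s,a)-P^W(\cdot|s,a)\big\|_1
+\big\|R^*(\cdot|s,a)-R^W(\cdot|s,a)\big\|_1\Big),
\]
and $W^*$ is a fixed minimizer.

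\paragraph{Goal.}
Write $v^\pi$ for the expected total reward of a policy $\pi$ in $M^*$, and
$v^*=v^{\pi^*}$ for the optimal value. Given $\epsilon,\delta\in(0,1]$, the
learner should, with probability at least $1-\delta$, find a policy whose
suboptimality is at most $\epsilon$ plus a multiple of $\theta$.

\paragraph{Further notation.}
Let $V_{W,h}$ be the optimal value function of $M(W)$ at step $h$, with
$V_{W,H+1}=0$. Let $\pi_W$ be the corresponding greedy policy and
$v_W=\E_{s\sim P_1}V_{W,1}(s)$. As in \citet{modi2020}, total rewards are
normalized to $[0,1]$: we have $\sum_h r_h\in[0,1]$ almost surely in $M^*$
under every policy, and each $V_{W,h}$ takes values in $[0,1]$. Logarithms are
natural, and $\langle A,B\rangle=\mathrm{Tr}(A^\top B)$.

For $f:\mathcal S\to[0,1]$, define the one-step backup
$B_Mf(s,a)=\E_M[r+f(s')\mid s,a]\in[0,2]$, and abbreviate $B_{M(W)}$ to $B_W$.
The definition of $M(W)$, the definition of $\theta$ and the Bellman equation
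give, respectively,
\begin{align}
&B_Wf(s,a)=\textstyle\sum_k[W\phi(s,a)]_k\,B_{M_k}f(s,a),\label{eq:linear}\\
&|B_{W^*}f(s,a)-B_{M^*}f(s,a)|\le\theta,\label{eq:approx}\\
&B_WV_{W,h+1}(s,a)\le V_{W,h}(s),
\quad\text{with equality if }a=\pi_W(s,h).\label{eq:bellman}
\end{align}

\section{RELATED WORK}
\label{sec:related}

\paragraph{Optimistic elimination.}
The algorithm and the theorem are due to \citet{modi2020}, who built on
\citet{jiang2017} and \citet{sun2019}. We keep their use of optimism and their
explore-or-terminate outline. The two telescoping sums in our proof are also
standard. They underlie the value decomposition of \citet{jiang2017} and the
simulation lemma of \citet{kearns2002}.

\paragraph{Elliptical potentials.}
The simplest earlier route that we know to a PAC bound for linear mixtures is
that of \citet{du2021}, who analyze a different elimination algorithm with the
elliptical potential lemma of linear bandits \citep{dani2008}.
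\citet{jin2021} give a related analysis of value-based elimination through the
eluder dimension. Both works cover far more general classes than we do, and
both estimate the losses of all hypotheses simultaneously. Our counting lemma
combines Cauchy--Schwarz with the rank-one determinant formula in the same way
as the bound of \citet{russo2014} on the eluder dimension of linear functions.

\paragraph{Optimal design and rounding.}
Averaging a matrix with a rank-one matrix in order to raise its determinant is
a classical step in $D$-optimal design \citep{wynn1970,fedorov1972} and in the
rounding of polytopes \citep{khachiyan1996,nesterov2008}. \citet{todd2007}
showed that Khachiyan's method is the polar of the ellipsoid method with
symmetric cuts. Lemma~\ref{lem:count} uses this step with a fixed weight. It
is a compact version of the geometric fact used by \citet{jiang2017}, and we
claim neither the fact nor the step as new. Our contribution is the reduction
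of the whole theorem to this calculation, applied to the empirical
constraints, and to three scalar estimates.

\paragraph{Linear mixture MDPs.}
\citet{ayoub2020} and \citet{zhou2022} prove regret bounds for algorithms
based on value-targeted regression. They also apply potential arguments to
observed features, but they need confidence sets for a least-squares
estimator, obtained from covering numbers or self-normalized inequalities.
Their theorems concern realizable models with known rewards. In that case the
bound of \citet{zhou2022} has a better dependence on $H$ than ours.

\section{ALGORITHM AND MAIN RESULTS}
\label{sec:main}

Throughout, let
\[
p=dK,\qquad \gamma=\frac{\epsilon}{12\sqrt p}+H\theta .
\]
Algorithm~\ref{alg} is Algorithm~1 of \citet{modi2020} in our
notation.\footnote{Numbered references are to arXiv:1910.10597. We correct two
misprints in its pseudocode, in agreement with its text: $\hat v_t$ is an
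average over episodes, and the reward in $\hat y_t$ has index $h$.} As they
do, we assume that its optimization and planning steps can be carried out. A
run in which the version space $\Wcal_t$ becomes empty counts as a failure.

\begin{algorithm}[ht]
\caption{Optimistic elimination \citep{modi2020}}
\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Choose $W_t\in\argmax_{W\in\Wcal_{t-1}}v_W$. Put $\pi_t=\pi_{W_t}$ and
$V_{t,h}=V_{W_t,h}$.
\STATE Run $\pi_t$ for $n_{\mathrm{eval}}$ episodes and let $\hat v_t$ be the
average total reward.
\IF{$v_{W_t}-\hat v_t\le 3\epsilon/4+(3\sqrt p+1)H\theta$}
\STATE Stop and return $\pi_t$.
\ENDIF
\STATE Run $\pi_t$ for $n$ new episodes and write $\widehat\E_t$ for the
average over them.
\STATE With $Y_h=r_h+V_{t,h+1}(s_{h+1})$, compute for $k\le K$ and $j\le d$
\[
[\widehat Z_t]_{kj}=\widehat\E_t\sum_{h=1}^H
\phi_j(s_h,a_h)\,B_{M_k}V_{t,h+1}(s_h,a_h),
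\qquad \hat y_t=\widehat\E_t\sum_{h=1}^HY_h .
\]
\STATE Put $\Wcal_t=\{W\in\Wcal_{t-1}:
|\langle W,\widehat Z_t\rangle-\hat y_t|\le\gamma\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The analysis is about the quantity that the algorithm actually tests. By
\eqref{eq:linear}, this is
\begin{equation}\label{eq:residual}
\ell_t(W):=\langle W,\widehat Z_t\rangle-\hat y_t
=\widehat\E_t\sum_{h=1}^H\big(B_WV_{t,h+1}(s_h,a_h)-Y_h\big).
\end{equation}
At $W=W^*$ each summand is within $\theta$ of a martingale difference, so
$W^*$ passes the test. At $W=W_t$ the sum telescopes along each episode to the
predicted value minus the reward received. If the algorithm has not stopped,
this makes $\ell_t(W_t)$ at least $3\sqrt p\,\gamma$. Every later choice $W_u$
has $|\ell_t(W_u)|\le\gamma$, simply because it survived. Bounded linear
functions on $\R^p$ can keep up this pattern for only $\Ot(p)$ steps. This
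leads to the following theorem.

\begin{theorem}[PAC bound for Algorithm~\ref{alg}]
\label{thm:main}
Let $\rho=24p^{3/2}H/\epsilon$, $N=\lfloor2p\log\rho\rfloor+1$ and
$L=\log(6N/\delta)$. Suppose that
\begin{equation}\label{eq:sizes}
n_{\mathrm{eval}}\ge\frac{8L}{\epsilon^2},\qquad
n\ge\frac{288\,pHL}{\epsilon^2}.
\end{equation}
Then, with probability at least $1-\delta$, Algorithm~\ref{alg} stops within
$N$ iterations, hence after at most $N(n+n_{\mathrm{eval}})$ episodes, and its
output $\pi$ satisfies
\begin{equation}\label{eq:value}
v^\pi\ge v^*-\epsilon-(3\sqrt{dK}+2)H\theta .
\end{equation}
\end{theorem}

The sample sizes chosen by \citet{modi2020} satisfy \eqref{eq:sizes}, so their
main theorem is a special case. Sample sizes are always rounded up to
integers.

\begin{corollary}[Theorem 4.1 of \citealp{modi2020}]
\label{cor:original}
Let $T=dK\log\frac{2\sqrt{2K}H}{\epsilon}\big/\log\frac53$ and
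\[
n_{\mathrm{eval}}=\frac{32H^2}{\epsilon^2}\log\frac{4T}{\delta},\qquad
n=\frac{1800\,d^2KH^2}{\epsilon^2}\log\frac{8dKT}{\delta}.
\]
With probability at least $1-\delta$, Algorithm~\ref{alg} stops after
$\Ot\big(\frac{d^3K^2H^2}{\epsilon^2}\log\frac{dKH}{\delta}\big)$ episodes and
its output satisfies \eqref{eq:value}.
\end{corollary}

Here $T$ serves only to specify the sample sizes. Our bound on the number of
iterations is $N$. It has the same order as the bound
$dK\log\frac{2d\sqrt KH}{\epsilon}/\log\frac53$ stated in Lemma~A.7 of
\citet{modi2020}.

Taking the smallest sizes allowed by \eqref{eq:sizes} saves a factor of $dH$.

\begin{corollary}[Sample complexity with smaller batches]
With the smallest $n_{\mathrm{eval}}$ and $n$ that satisfy \eqref{eq:sizes},
Algorithm~\ref{alg} attains \eqref{eq:value} within
$\Ot\big(\frac{d^2K^2H}{\epsilon^2}\log\frac{2}{\delta}\big)$ episodes, with
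probability at least $1-\delta$.
\end{corollary}

\paragraph{Comparison to the original proof.}
The proof of \citet{modi2020} consists of eight lemmas and a corollary. It
introduces the population matrix $Z_t=\E\widehat Z_t$ and bounds the value gap
in terms of $\langle W_t-W^*,Z_t\rangle$. It controls
$\langle W,\widehat Z_t-Z_t\rangle$ for all $W$ through mixed matrix norms and
entrywise Bernstein bounds. It then imports a volume reduction lemma for
minimum volume ellipsoids and argues separately that the volume cannot become
too small. In our proof $Z_t$ never appears, so the first two steps disappear.
The last two are replaced by Lemma~\ref{lem:count}, which we prove in full.

\paragraph{Comparison to the elliptical potential.}
Scale the constraints so that $\gamma=1$, and let $w_t$ and $z_t$ be the
normalized parameter and constraint of iteration $t$. The usual potential is
the determinant of the \emph{sum} $\Sigma=I+\sum_{j<t}z_jz_j^\top$. The
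constraints give only $w_t^\top\Sigma w_t\le t$, so the guaranteed growth
factor is $1+9p/t$, which fades as $t$ grows. Keeping it constant for
$p\log\rho$ iterations takes a margin of order $\sqrt{p\log\rho}$. That would
change the algorithm's thresholds and add a logarithmic factor to the
$\theta$ term of \eqref{eq:value}. With a moving \emph{average} the quadratic
form stays at most $1$, and the given margin $3\sqrt p$ is enough.

\section{CONCLUSION}
\label{sec:conc}

We gave a short proof of the PAC bound for linearly combined model ensembles.
Each batch has to be accurate only at the best parameter and at the current
one, and the rest of the argument is deterministic. This works because the
empirical loss, and not just its expectation, is linear in the parameter. For
general classes of low Bellman rank only the expected loss has such a
structure, and our way of avoiding uniform convergence does not apply to them.

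\begin{thebibliography}{99}

\bibitem[Ayoub et~al.(2020)]{ayoub2020}
A.~Ayoub, Z.~Jia, C.~Szepesv\'ari, M.~Wang and L.~F. Yang.
Model-based reinforcement learning with value-targeted regression.
\emph{ICML}, 2020. arXiv:2006.01107.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl2006}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Dani et~al.(2008)]{dani2008}
V.~Dani, T.~P. Hayes and S.~M. Kakade.
Stochastic linear optimization under bandit feedback. \emph{COLT}, 2008.

\bibitem[Du et~al.(2021)]{du2021}
S.~S. Du, S.~M. Kakade, J.~D. Lee, S.~Lovett, G.~Mahajan, W.~Sun and R.~Wang.
Bilinear classes: A structural framework for provable generalization in RL.
\emph{ICML}, 2021. arXiv:2103.10897.

\bibitem[Fedorov(1972)]{fedorov1972}
V.~V. Fedorov. \emph{Theory of Optimal Experiments}. Academic Press, 1972.

\bibitem[Jiang et~al.(2017)]{jiang2017}
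N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford and R.~E. Schapire.
Contextual decision processes with low Bellman rank are PAC-learnable.
\emph{ICML}, 2017.

\bibitem[Jin et~al.(2021)]{jin2021}
C.~Jin, Q.~Liu and S.~Miryoosefi.
Bellman eluder dimension: New rich classes of RL problems, and
sample-efficient algorithms. \emph{NeurIPS}, 2021. arXiv:2102.00815.

\bibitem[Kearns and Singh(2002)]{kearns2002}
M.~Kearns and S.~Singh.
Near-optimal reinforcement learning in polynomial time.
\emph{Machine Learning}, 49, 2002.

\bibitem[Khachiyan(1996)]{khachiyan1996}
L.~G. Khachiyan.
Rounding of polytopes in the real number model of computation.
\emph{Mathematics of Operations Research}, 21, 1996.

\bibitem[Modi et~al.(2020)]{modi2020}
A.~Modi, N.~Jiang, A.~Tewari and S.~Singh.
Sample complexity of reinforcement learning using linearly combined model
ensembles. \emph{AISTATS}, 2020. arXiv:1910.10597.

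\bibitem[Nesterov(2008)]{nesterov2008}
Yu.~Nesterov.
Rounding of convex sets and efficient gradient methods for linear programming
problems. \emph{Optimization Methods and Software}, 23, 2008.

\bibitem[Russo and Van~Roy(2014)]{russo2014}
D.~Russo and B.~Van~Roy.
Learning to optimize via posterior sampling.
\emph{Mathematics of Operations Research}, 39, 2014. arXiv:1301.2609.

\bibitem[Sun et~al.(2019)]{sun2019}
W.~Sun, N.~Jiang, A.~Krishnamurthy, A.~Agarwal and J.~Langford.
Model-based RL in contextual decision processes: PAC bounds and exponential
improvements over model-free approaches. \emph{COLT}, 2019.

\bibitem[Todd and Y{\i}ld{\i}r{\i}m(2007)]{todd2007}
M.~J. Todd and E.~A. Y{\i}ld{\i}r{\i}m.
On Khachiyan's algorithm for the computation of minimum-volume enclosing
ellipsoids. \emph{Discrete Applied Mathematics}, 155, 2007.

\bibitem[Wynn(1970)]{wynn1970}
H.~P. Wynn.
The sequential generation of $D$-optimum experimental designs.
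\emph{Annals of Mathematical Statistics}, 41, 1970.

\bibitem[Zhou and Gu(2022)]{zhou2022}
D.~Zhou and Q.~Gu.
Computationally efficient horizon-free reinforcement learning for linear
mixture MDPs. \emph{NeurIPS}, 2022. arXiv:2205.11507.

\end{thebibliography}

\appendix

\section{Proofs of the main results}
\label{app:proofs}

Apart from elementary linear algebra, the only outside result we use is the
Hoeffding--Azuma inequality \citep[see][Appendix~A.1]{cbl2006}. If
$X_1,\dots,X_m$ are adapted to a filtration $(\mathcal F_i)$ and take values
in an interval of length $b$, then for any $L>0$, with probability at least
$1-2e^{-L}$,
\begin{equation}\label{eq:azuma}
\Big|\sum_{i=1}^m\big(X_i-\E[X_i\mid\mathcal F_{i-1}]\big)\Big|
\le b\sqrt{mL/2}.
\end{equation}

\subsection{Key lemmas}

The first lemma is deterministic and will bound the number of iterations.

\begin{lemma}[Counting deep cuts]
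\label{lem:count}
Let $\rho\ge1$. Suppose that $w_1,\dots,w_m,z_1,\dots,z_m\in\R^p$ satisfy, for
every $t$,
\[
\|w_t\|_2\le1,\qquad \|z_t\|_2\le\rho,\qquad
\langle w_t,z_t\rangle\ge3\sqrt p,\qquad
|\langle w_u,z_t\rangle|\le1\ \text{ for all }u>t .
\]
Then $m\le2p\log\rho$.
\end{lemma}

\begin{proof}
Put $\Sigma_0=I$ and $\Sigma_t=(p\,\Sigma_{t-1}+z_tz_t^\top)/(p+1)$. Each
$\Sigma_t$ is positive definite and is a convex combination of
$I,z_1z_1^\top,\dots,z_tz_t^\top$. Hence $\Sigma_t\preceq\rho^2I$ and
$w_t^\top\Sigma_{t-1}w_t\le1$. By Cauchy--Schwarz,
\[
9p\le\langle w_t,z_t\rangle^2
\le(w_t^\top\Sigma_{t-1}w_t)(z_t^\top\Sigma_{t-1}^{-1}z_t)
\le z_t^\top\Sigma_{t-1}^{-1}z_t .
\]
The identity $\det(A+xx^\top)=(1+x^\top A^{-1}x)\det A$ now gives
\[
\frac{\det\Sigma_t}{\det\Sigma_{t-1}}
=\frac{1+z_t^\top\Sigma_{t-1}^{-1}z_t/p}{(1+1/p)^p}\ge\frac{10}{e}>e .
\]
Therefore $e^m\le\det\Sigma_m\le\rho^{2p}$.
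\end{proof}

The second lemma contains all the concentration that we need.

\begin{lemma}[Three scalar estimates]
\label{lem:conc}
Assume \eqref{eq:sizes}, and condition on the history up to the choice of
$W_t$. With probability at least $1-\delta/N$, statement \textup{(i)} holds
and, if the algorithm does not stop in iteration $t$, so do \textup{(ii)} and
\textup{(iii)}:
\[
\textup{(i)}\ \ |\hat v_t-v^{\pi_t}|\le\frac\epsilon4,\qquad
\textup{(ii)}\ \ \ell_t(W_t)\ge v_{W_t}-v^{\pi_t}-\frac\epsilon4,\qquad
\textup{(iii)}\ \ |\ell_t(W^*)|\le\gamma .
\]
\end{lemma}

\begin{proof}
Under the conditioning, $W_t$, $\pi_t$ and $V_{t,h}$ are fixed, and the $n$
new episodes are independent of the decision to stop. We apply
\eqref{eq:azuma} three times, for a total failure probability of at most
$6e^{-L}=\delta/N$.

(i) The $n_{\mathrm{eval}}$ total rewards are independent, lie in $[0,1]$ and
have mean $v^{\pi_t}$. Their average deviates from it by at most
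$\sqrt{L/(2n_{\mathrm{eval}})}\le\epsilon/4$.

(ii) The actions follow $\pi_t$, so \eqref{eq:bellman} gives
$B_{W_t}V_{t,h+1}(s_h,a_h)=V_{t,h}(s_h)$. Thus \eqref{eq:residual} telescopes:
\[
\ell_t(W_t)=\widehat\E_t\Big[V_{t,1}(s_1)-\sum_{h=1}^Hr_h\Big].
\]
This is an average of $n$ independent variables in $[-1,1]$ with mean
$v_{W_t}-v^{\pi_t}$. It deviates from that mean by at most
$\sqrt{2L/n}\le\epsilon/4$.

(iii) List the $nH$ variables $Y_h\in[0,2]$ of the batch in the order in which
they are observed. Given everything up to and including $(s_h,a_h)$, the mean
of $Y_h$ is $B_{M^*}V_{t,h+1}(s_h,a_h)$. By \eqref{eq:approx}, this is within
$\theta$ of $B_{W^*}V_{t,h+1}(s_h,a_h)$. So \eqref{eq:residual} and
\eqref{eq:azuma} give
\[
|\ell_t(W^*)|\le H\theta+\sqrt{2HL/n}
\le H\theta+\frac{\epsilon}{12\sqrt p}=\gamma.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
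By a union bound, with probability at least $1-\delta$ the conclusion of
Lemma~\ref{lem:conc} holds in every iteration $t\le N$ that is reached. We
work on this event. By (iii), $W^*$ is not eliminated in these iterations. In
particular the version space stays nonempty and $v_{W_t}\ge v_{W^*}$.

\emph{The algorithm stops.} Suppose that it does not stop in any of the first
$N$ iterations. For each $t\le N$, statements (ii) and (i) and the failed
stopping test give
\begin{equation}\label{eq:margin}
\ell_t(W_t)\ge v_{W_t}-\hat v_t-\frac\epsilon2
>\frac\epsilon4+3\sqrt p\,H\theta=3\sqrt p\,\gamma .
\end{equation}
For $t<u\le N$ we have $W_u\in\Wcal_t$, and so
\begin{equation}\label{eq:survive}
|\ell_t(W_u)|\le\gamma .
\end{equation}
Let $G_t$ be obtained by subtracting $\hat y_t/d$ from every entry of
$\widehat Z_t$. The entries of any $W\in\Wcal_0$ sum to $d$, so
$\ell_t(W)=\langle W,G_t\rangle$. Since $\hat y_t$ and the entries of
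$\widehat Z_t$ lie in $[0,2H]$, the entries of $G_t$ lie in $[-2H,2H]$. View
\[
w_t=W_t/\sqrt p,\qquad z_t=\sqrt p\,G_t/\gamma
\]
as vectors in $\R^p$. Then $\|w_t\|_2\le1$,
$\|z_t\|_2\le2pH/\gamma\le\rho$ and
$\langle w_u,z_t\rangle=\ell_t(W_u)/\gamma$. By \eqref{eq:margin} and
\eqref{eq:survive}, Lemma~\ref{lem:count} applies with $m=N$. It gives
$N\le2p\log\rho$, which contradicts the definition of $N$.

\emph{The output is near-optimal.} Along an episode of $\pi^*$ in $M^*$,
\eqref{eq:approx} and \eqref{eq:bellman} give
\[
\E\big[r_h+V_{W^*,h+1}(s_{h+1})\big]\le\E\big[V_{W^*,h}(s_h)\big]+\theta .
\]
Summing over $h$ yields $v^*\le v_{W^*}+H\theta$. Let $t\le N$ be the
iteration in which the algorithm stops. By (i), the stopping test and
$v_{W_t}\ge v_{W^*}\ge v^*-H\theta$,
\[
v^{\pi_t}\ge\hat v_t-\frac\epsilon4
\ge v_{W_t}-\epsilon-(3\sqrt p+1)H\theta
\ge v^*-\epsilon-(3\sqrt p+2)H\theta.\qedhere
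\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:original}}

\begin{proof}
We check \eqref{eq:sizes}. Since $2\sqrt{2K}H/\epsilon\ge2\sqrt2>(5/3)^2$, we
have $T\ge2p\ge2$. Also $T\ge\log(H/\epsilon)$. Hence
\[
\log\rho=\log24+\tfrac32\log p+\log(H/\epsilon)\le2T+T+T,
\]
so $N\le4T^2+1$ and $6N\le(4T)^4$. Thus $L\le4\log(4T/\delta)$, and
\eqref{eq:sizes} holds because $4\cdot8=32$ and $4\cdot288\le1800$.
Theorem~\ref{thm:main} now gives \eqref{eq:value}. As $N=\Ot(dK)$, the number
of episodes is at most
\[
N(n+n_{\mathrm{eval}})
=\Ot\Big(\frac{d^3K^2H^2}{\epsilon^2}\log\frac{dKH}{\delta}\Big).\qedhere
\]
\end{proof}

\end{document}
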